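# A short proof of finite termination for softmax de-risking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Bienstock and Sisson, on finite termination of their softmax cutting-plane algorithm for de-risking solutions to optimization problems. The proof consists of one application of Jensen's inequality and one comparison between two nearby cuts. It uses no rounding, no classification of features and no tuned constants, and it covers a wider range of the softmax parameter than the original argument.

## 1 Introduction

Suppose that $x^*$ solves a nominal problem

$$\min\ c(x)\quad\text{s.t.}\quad x\in P, \tag{1}$$

and that a second function $\Phi(x)$, the *impact*, measures exposure to risk. Bienstock and Sisson [1] give a cutting-plane algorithm, restated below as Algorithm 1, whose purpose is to deliver one of two outcomes:

- (a) a feasible point that costs little more than $x^*$ and has much smaller impact, or
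- (b) a certificate that a somewhat more demanding target is out of reach.

That an outcome is reached in finitely many iterations rests on their main result, Theorem 2.8 of [1]. We give a simpler proof of that theorem.

### 1.1 Motivation

The algorithm works with $n$ risk features, an absolute tolerance $\Delta$, a relative tolerance $\delta$ and a softmax parameter $\alpha$. Its first iterate $x^0$ solves (1), and $\phi^t_{\max}$ denotes the largest feature value found at iteration $t$. The analysis in [1] takes place under the standing choice

$$\alpha\Delta\ \ge\ \ln n+\big[\ln\big(2\Phi(x^0)/\Delta\big)\big]^+. \tag{2}$$

The theorem assumes the uniform continuity condition (UC) stated below. It asserts that, for each $\lambda\in(0,1)$, the algorithm either stops after finitely many iterations or reaches an iteration $\tau$ with $\phi^\tau_{\max}\le\lambda\Phi(x^0)$.

#### 1.1.1 Discussion of the original proof

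Each cut is determined by a scenario $z$ and a weight vector $\pi$. The proof in [1] moves $z$ to a finite net and rounds $\pi$ down to multiples of $1/N^3$, for a suitable $N$. It divides the features into major and minor ones by means of a threshold $\eta$, and estimates the weight of the major ones before and after rounding. When a rounded pair repeats, the earlier cut is evaluated at the later iterate.

All the resulting errors are charged to the relative stopping test. For this purpose the proof imposes a further requirement on $\alpha$, which entails $\alpha\Delta>(6/\delta)\ln n$. It also uses $\lambda\Phi(x^0)$ as a scale for converting an additive error into a relative one.

#### 1.1.2 Our approach

We keep from [1] the idea of finding two iterations with similar pairs $(z,\pi)$ and evaluating the earlier cut at the later iterate. Two observations replace everything else.

1. A softmax average is within $(\ln n)/\alpha$ of the maximum, however the features are distributed. Hence the features need not be classified, and two weight vectors can be compared directly, without rounding.
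2. At a nonterminal iteration *both* stopping tests fail. Additive errors can therefore be charged to the absolute test, and proportional errors to the relative test.

The result is that **the algorithm stops whenever $\alpha\Delta>\ln n$**. The theorem of [1] follows under (2) alone, and its first alternative always holds.

The formal setting is that of [1]. There is a nonempty compact set $\mathcal Z$ of scenarios; a model without uncertainty corresponds to a single scenario. There are $n$ nonnegative *features* $\phi_i(x|z)$, defined for $x\in P$ and $z\in\mathcal Z$. We collect them in a vector $\phi(x|z)\in\mathbb R^n_+$ and set

$$\Phi(x)=\max_{z\in\mathcal Z}\ \max_{1\le i\le n}\ \phi_i(x|z).$$

The continuity hypothesis is the following.

> **(UC)** For each $\epsilon>0$ there is $\gamma(\epsilon)>0$ such that $|\phi_i(x|z)-\phi_i(x|w)|<\epsilon$ for all $i$, all $x\in P$, and all $z,w\in\mathcal Z$ with $\|z-w\|<\gamma(\epsilon)$.

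The set $P$ need not be convex or compact, and the features need not be bounded or continuous in $x$.

After a review of related work in Section 1.2, we state the algorithm in Section 2. The whole termination proof is Lemma 2.1 and Theorem 2.2, and Corollary 2.3 gives the statement of [1]. The remaining subsections contain consequences and an example.

### 1.2 Review of prior work

The closest work is [1], which contains the only earlier proof of the theorem that we know of.

Proving convergence of a cutting-plane method by playing an old cut against a later iterate, and then invoking compactness, goes back at least to Kelley [5]. Blankenship and Falk [2] use this scheme for infinitely constrained problems, and Mutapcic and Boyd [6] use it for robust optimization; see also Schmid and Poursanidis [8]. Those analyses rely on boundedness of the decision set and continuity in the decision variable. Here, as in [1], compactness is applied only to the data defining the cuts.

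Exponential weights are a classical substitute for a maximum, as in the algorithms of Plotkin, Shmoys and Tardos [7] and of Grigoriadis and Khachiyan [3]. The estimate in Lemma 2.1 is standard. It appears, for example, in Jeong and Lee [4] as a bound on the Boltzmann operator. We include its one-line proof.

## 2 The algorithm

The procedure below is that of [1], with the same line numbers. Since the question is whether it stops by itself, we remove the iteration limit. As in [1], each master problem is taken to have an optimal solution.

**Algorithm 1** (SOFTMAX-ADVERSARIAL [1])

1. Take as input $\Theta,\alpha,\Delta,\Delta'>0$ and $0<\delta<1$.
2. Put $t=0$. The initial *master problem* is $\min\{c(x)+\Theta\Phi_L:\ x\in P,\ \Phi_L\ge0\}$.
3. **Repeat:**
4. &emsp;Find an optimal solution $(x^t,\Phi_L^t)$ of the master problem.
5. &emsp;*Boosting.* Find $z^t\in\mathcal Z$ that maximizes $\ln\sum_i e^{\alpha\phi_i(x^t|z)}$ to within $\Delta'$. Put $\phi^t_{\max}=\max_i\phi_i(x^t|z^t)$.
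6. &emsp;**If** (a) $\phi^t_{\max}-\Phi_L^t\le\Delta$ or (b) $\phi^t_{\max}-\Phi_L^t\le\delta\,\phi^t_{\max}$, **stop**.
7. &emsp;**Else:**
8. &emsp;&emsp;Put $\pi_i^t=e^{\alpha\phi_i(x^t|z^t)}\big/\sum_j e^{\alpha\phi_j(x^t|z^t)}$ for $1\le i\le n$.
9. &emsp;&emsp;*Separation.* Append the constraint $\Phi_L\ge\pi^t\cdot\phi(x|z^t)$ to the master problem.
10. &emsp;**End if.**
11. &emsp;Increase $t$ by one.

### 2.1 Preliminary discussion of Algorithm 1

Each $\pi^t$ is a probability vector. Cuts are never removed, so an iterate satisfies all the earlier ones:

$$\Phi_L^t\ \ge\ \pi^s\cdot\phi(x^t|z^s)\qquad\text{whenever } s<t. \tag{3}$$

### 2.2 Analysis of Algorithm 1

**Lemma 2.1.** *Let $y\in\mathbb R^n$, $M=\max_i y_i$ and $\pi_i=e^{\alpha y_i}/\sum_j e^{\alpha y_j}$. Then $\pi\cdot y\ge M-(\ln n)/\alpha$.*

*Proof.* By convexity of the exponential,

$$e^{\alpha(M-\pi\cdot y)}\ \le\ \sum_i\pi_i\,e^{\alpha(M-y_i)}\ =\ \frac{n\,e^{\alpha M}}{\sum_j e^{\alpha y_j}}\ \le\ n.\qquad\blacksquare$$

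**Theorem 2.2.** *If (UC) holds and $\alpha\Delta>\ln n$, then Algorithm 1 stops in line 6 after finitely many iterations.*

*Proof.* Suppose that it never stops, and let $\epsilon>0$. The pairs $(z^t,\pi^t)$ form an infinite sequence in the compact set $\mathcal Z\times[0,1]^n$, so there are $s<t$ with

$$\|z^s-z^t\|<\gamma(\epsilon)\qquad\text{and}\qquad\|\pi^s-\pi^t\|_1\le\epsilon.$$

Write $y=\phi(x^t|z^t)$ and $M=\phi^t_{\max}$. Then

$$
\begin{aligned}
\Phi_L^t\ &\ge\ \pi^s\cdot y-\epsilon &&\text{by (3) and (UC),}\\
&\ge\ \pi^t\cdot y-\epsilon-\epsilon M &&\text{since } 0\le y_i\le M \text{ for all } i,\\
&\ge\ M-\frac{\ln n}{\alpha}-\epsilon-\epsilon M &&\text{by Lemma 2.1.}
\end{aligned}
$$

Thus the gap $g=M-\Phi_L^t$ satisfies $g\le(\ln n)/\alpha+\epsilon+\epsilon M$. Both tests in line 6 fail at iteration $t$, so $g>\Delta$ and $g>\delta M$. Dividing by $g$ gives

$$1\ \le\ \frac{\ln n}{\alpha\Delta}+\frac{\epsilon}{\Delta}+\frac{\epsilon}{\delta}.$$

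As $\epsilon>0$ was arbitrary, $\alpha\Delta\le\ln n$, a contradiction. $\blacksquare$

**Corollary 2.3.** *If (UC) and (2) hold, then Algorithm 1 stops in line 6 after finitely many iterations. In particular, Theorem 2.8 of [1] holds for every $\lambda\in(0,1)$.*

*Proof.* If $\Phi(x^0)\le\Delta$, then $\phi^0_{\max}\le\Delta$ and test (a) succeeds at $t=0$. Otherwise (2) gives $\alpha\Delta\ge\ln n+\ln 2$, and Theorem 2.2 applies. $\blacksquare$

**Remark.** The value of $\alpha$ chosen inside the proof in [1] also satisfies $\alpha\Delta>\ln n$, so it is covered whether or not (2) is imposed. Corollary 2.9 of [1], which asserts termination when $\min_{x\in P}\Phi(x)>0$, follows without that hypothesis.

#### 2.2.1 Choosing $\Theta$

For completeness we derive the two outcomes described in the introduction. The argument is that of Lemmas 2.2, 2.5 and 2.10 of [1], with the tolerance written out. It plays no part in the termination proof.

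Take $x^*=x^0$, and assume that $c(x^*)$ and $\Phi(x^*)$ are positive. Given $0<\lambda^{\rm lo}<\lambda^{\rm hi}\le1$ and $\xi>0$, put

$$\Theta=\frac{\xi\,c(x^*)}{(\lambda^{\rm hi}-\lambda^{\rm lo})\,\Phi(x^*)},\qquad \Delta'=\alpha\Delta,\qquad \sigma=2\Delta+\max\Big\{\Delta,\ \frac{\delta\,\Phi(x^*)}{1-\delta}\Big\}.$$

**Corollary 2.4.** *With these choices, and under the hypotheses of Theorem 2.2 or Corollary 2.3, at least one of the following holds at the final iteration $t$.*

- *(i) $\Phi(x^t)\le\lambda^{\rm hi}\Phi(x^*)$ and $c(x^t)\le\big(1+\frac{\lambda^{\rm hi}}{\lambda^{\rm hi}-\lambda^{\rm lo}}\,\xi\big)\,c(x^*)$.*
- *(ii) No $x\in P$ has both $\Phi(x)\le\lambda^{\rm lo}\Phi(x^*)-\sigma$ and $c(x)\le(1+\xi)\,c(x^*)$.*

*Proof.* For $x\in P$ the pair $(x,\Phi(x))$ satisfies every cut, and so

$$c(x^t)+\Theta\Phi_L^t\ \le\ c(x)+\Theta\Phi(x). \tag{4}$$

Since $c(x^t)\ge c(x^*)$, the case $x=x^*$ gives $\Phi_L^t\le\Phi(x^*)$. By line 5,

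$$\alpha\Phi(x^t)\ \le\ \ln\sum_i e^{\alpha\phi_i(x^t|z^t)}+\alpha\Delta\ \le\ \alpha\phi^t_{\max}+\ln n+\alpha\Delta\ \le\ \alpha(\phi^t_{\max}+2\Delta).$$

By line 6, $\phi^t_{\max}-\Phi_L^t\le\max\{\Delta,\ \delta\Phi_L^t/(1-\delta)\}$. Together these bounds give $\Phi(x^t)\le\Phi_L^t+\sigma$.

The choice of $\Theta$ ensures that

$$V:=c(x^*)+\Theta\lambda^{\rm hi}\Phi(x^*)=(1+\xi)\,c(x^*)+\Theta\lambda^{\rm lo}\Phi(x^*).$$

If $c(x^t)+\Theta\Phi(x^t)\le V$, the two bounds in (i) follow from $c(x^t)\ge c(x^*)$ and $\Phi(x^t)\ge0$, respectively. Otherwise the left side of (4) exceeds $V-\Theta\sigma$. A point with the two properties in (ii) would make the right side at most $V-\Theta\sigma$, so there is no such point. $\blacksquare$

If the left side of (4) exceeds $V$ itself, the same reasoning gives (ii) with $0$ in place of $\sigma$, as in [1].

#### 2.2.2 Modifications to the algorithm

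Apart from the stopping tests, the proof of Theorem 2.2 uses only the inequalities (3), with $x^t\in P$ and $z^t\in\mathcal Z$, and the bound of Lemma 2.1 for the probability vectors $\pi^t$. Under (UC) it therefore proves termination for the following variants as well.

**Inexact solves.** Line 4 may return any feasible solution of the master problem, and line 5 may return any scenario. The quality of these solutions matters only for Corollary 2.4.

**Clipping.** This variant from [1] keeps the $K$ largest weights and rescales them to sum to one. The result is the softmax vector of the $K$ largest features, so Lemma 2.1 applies with $K$ in place of $n$. The algorithm stops whenever $\alpha\Delta>\ln K$.

**Greedy method.** Here all the weight goes to one largest feature. This is the case $K=1$, so the algorithm always stops. This proves Lemma 2.11 of [1], which is stated there without proof.

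### 2.3 An example

The condition $\alpha\Delta>\ln n$ has the right order of magnitude. Let $n\ge3$, and let $P$ and $\mathcal Z$ be single points. Give the first feature the value $M=\ln(n-1)/\alpha$ and all the others the value $0$.

The first softmax weight is then $1/2$, and every cut reads $\Phi_L\ge M/2$. The gap in line 6 equals $M$ at $t=0$ and $M/2$ afterwards. If $\delta<1/2$ and $\alpha\Delta<\frac12\ln(n-1)$, the algorithm never stops. Moreover $\phi^t_{\max}=\Phi(x^0)>0$ for all $t$, so both alternatives in the theorem of [1] fail for such $\alpha$.
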